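# A derivative-free proximal sampling algorithm for nonsmooth equality constrained least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares problems with $n$ variables and $m$ equality constraints. The objective and the constraints are only Lipschitz continuous on $\mathbb R^n$ and are available through exact function values. We apply proximal sampling to a penalty function and show that the output is, in expectation, nearly stationary along every bounded vector field of moderate divergence. Spherical smoothing in the variables and in the multipliers produces such fields. For fixed Lipschitz constants, initial values and multiplier bound, $\tilde O((n+m/\epsilon)\delta^{-1}\epsilon^{-3})$ expected evaluations then give, with any fixed probability below one, either a $\delta$-feasible $(\delta,\epsilon)$-Goldstein KKT point with a single multiplier vector, or a Goldstein stationary point of the constraint violation, to a tolerance set by the multiplier bound. For $m=O(n\epsilon)$ this matches the best known unconstrained bound up to logarithms.

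The method halves the constraint violation in $\tilde O(n\kappa^2+m\kappa^4)$ expected evaluations if all matrices in the convex hull of the Jacobians have full row rank and singular values in $[\mu,\kappa\mu]$. This is optimal up to logarithms when $\kappa\ge9$ and $m\kappa^2\le n$. For square systems whose Jacobians have constant determinant and singular values in $[\mu,\kappa\mu]$, it needs $\tilde O(n\kappa^2)$ evaluations, with no condition on the convex hull.

## 1. Introduction

Simulation codes that contain switches, contacts or table look-ups define functions that are Lipschitz continuous but not differentiable. We study the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12\|r(x)\|^2\qquad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $r:\mathbb R^n\to\mathbb R^p$ and $c:\mathbb R^n\to\mathbb R^m$ are black boxes of this kind. Norms are Euclidean or spectral, and $\tilde O(N)$ means $O(N\log^2(2+N))$.

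For smooth data, Chen and Fan [5] combined spherical smoothing with a regularized augmented Lagrangian method. Their analysis gives an alternative: an approximate KKT point or a stationary point of the constraint violation. It assumes Lipschitz Jacobians and bounded multipliers, and it gives no rate. Spherical smoothing itself needs no differentiability, so one may ask whether the alternative survives for Lipschitz data, and at what cost.

For unconstrained Lipschitz problems, the tractable goal is a point at which some convex combination of gradients from a $\delta$-ball has norm at most $\epsilon$ [14, 26]. The best known derivative-free bound is $O(n\delta^{-1}\epsilon^{-3})$, due to Kornowski and Shamir [19]. Deterministic methods need exponentially many queries [9]. There are extensions to known convex feasible sets [4, 21] and to inequality constraints with a subgradient oracle [16]. The derivative-free methods of [2, 12] treat nonsmooth inequality constraints, with asymptotic guarantees.

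Equality constraints bring a further difficulty. The multiplier rule asks for one vector $y$ such that $f-y^Tc$ is stationary [8]. Splitting each equation into two inequalities gives a weaker condition, in which the gradients of each $c_i$ are averaged separately. That condition can be vacuous: if the constraint $x_1+|x_2|=0$ is listed twice, it holds at the origin for every objective. Applying [19] to a penalty function gives instead an average of Lagrangian gradients with different multipliers. At feasibility tolerance $\delta$, making these multipliers agree to within $\epsilon$ takes a radius of order $\epsilon\delta$, and the bound becomes $O(n\delta^{-1}\epsilon^{-4})$. We know of no better bound for the multiplier rule.

For the equations $c(x)=0$ alone, suppose that the Jacobian is $L$-Lipschitz with smallest singular value at least $\mu$. Gauss–Newton methods then take $O(L\|c(x_0)\|/\mu^2)$ steps to reach fast local convergence [22], and this is sharp for such methods [25]. Without smoothness, a pointwise lower bound on the slope does not even give a subexponential method for decreasing a single function [18].

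In this paper we replace descent directions by descent vector fields. For a nonnegative Lipschitz function $\phi$, a simple random search returns a point $X$ such that

$$\mathbb E\,\nabla\phi(X)^Tv(X)\le\epsilon+\tau\sup\operatorname{div}v\qquad\text{for every field $v$ with }\|v\|\le1. \tag{1.2}$$

Here $\tau$ is a parameter, and the cost is $\tilde O(\epsilon^{-2}(\tau^{-1}+n))$ for fixed problem data. The algorithm never sees $v$, so the analysis may choose it freely. This has three consequences.

- Smoothing a descent direction over balls in $x$ and in $y$ gives a field with divergence $O((n+m/\epsilon)/\delta)$. We obtain the alternative of [5] for Lipschitz data, with a single multiplier vector and no constraint qualification (Theorem 3.5). When $m=O(n\epsilon)$, the bound is that of the unconstrained problem up to logarithms.
- Under a uniform form of Clarke's maximal rank condition, the constraints are solved at a linear rate (Theorem 4.1). The cost of halving the violation is nearly optimal when there are few constraints (Theorem 4.4).
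- The adjugate of the Jacobian gives a field of small divergence, however rough the Jacobian is. Well-conditioned systems whose Jacobian determinant varies by a bounded factor are therefore solved in nearly $O(n)$ evaluations per digit (Theorem 4.2). Such systems can have infeasible Goldstein stationary points at every radius, so this does not follow from Goldstein stationarity.

The tools come from sampling theory. Algorithm 2 is the proximal sampler of [20, 6], and its rejection step follows the idea of [15, 11]. The entropy argument behind (1.2) follows the stationarity bounds in Fisher information of [3, 7], where the potentials are smooth. Vector fields of bounded divergence were used in [27] to bound hitting times of Langevin dynamics, and random walks on volume-preserving images of convex sets were studied in [1]. Our contribution is the use of (1.2) for nonsmooth equality constraints and the fields that make it work. We do not know whether the term $m/\epsilon$ is necessary, and we report no numerical experiments.

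Section 2 defines the stationarity measures and the algorithm. Section 3 proves (1.2) and the complexity bound for (1.1). Section 4 treats the solution of the constraints.

## 2. A derivative-free sampling algorithm for (1.1)

### 2.1. Generalized Jacobian matrices and stationarity

**Assumption 2.1.** The functions $f$ and $c$ are Lipschitz continuous on $\mathbb R^n$, with known constants $\kappa_f\ge0$ and $\kappa_c>0$. One evaluation returns $r(x)$ and $c(x)$ exactly.

The condition on $f$ holds if $r$ is bounded and Lipschitz. Apart from it, we use only $f\ge0$. For an unbounded Lipschitz residual one may therefore take $f=\|r\|$, which has the same minimizers.

Let $\mathcal D$ be the set where $(f,c)$ is differentiable, and let $J(x)$ be the Jacobian of $c$. By Rademacher's theorem, $\mathcal D$ has full measure. For $\delta>0$ define

$$\mathcal J_\delta(x)=\overline{\operatorname{conv}}\,\{(\nabla f(z),J(z)):\ z\in\mathcal D,\ \|z-x\|<\delta\}.$$

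The intersection $\mathcal J_0(x)=\bigcap_{\delta>0}\mathcal J_\delta(x)$ is Clarke's generalized Jacobian of $(f,c)$. We measure the KKT residual and, when $c(x)\ne0$, the stationarity of the constraint violation by

$$\chi_\delta(x,y)=\min_{(g,A)\in\mathcal J_\delta(x)}\|g-A^Ty\|,\qquad \omega_\delta(x)=\min_{(g,A)\in\mathcal J_\delta(x)}\frac{\|A^Tc(x)\|}{\|c(x)\|}. \tag{2.1}$$

Clarke's maximal rank condition holds at $x$ if $A$ has full row rank for every $(g,A)\in\mathcal J_0(x)$. At a local minimizer of (1.1) where it holds, $\chi_0(x,y)=0$ for some $y$ [8, Theorems 2.6.6 and 6.1.1].

### 2.2. A proximal sampling method for solving (1.1)

Fix a multiplier bound $\Lambda>0$ and a feasibility tolerance $\epsilon_c>0$. The merit function is

$$\phi(x)=f(x)+\begin{cases}\dfrac{\Lambda}{2\epsilon_c}\|c(x)\|^2,&\|c(x)\|\le\epsilon_c,\\[2mm] \Lambda\big(\|c(x)\|-\epsilon_c/2\big),&\text{otherwise}.\end{cases} \tag{2.2}$$

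It is nonnegative and Lipschitz with constant $M=\kappa_f+\Lambda\kappa_c$. On $\mathcal D$ we have

$$\nabla\phi(x)=\nabla f(x)-J(x)^Ty(x),\qquad y(x):=-\frac{\Lambda\,c(x)}{\max\{\epsilon_c,\|c(x)\|\}}. \tag{2.3}$$

Since $-y(x)$ is the projection of $\Lambda c(x)/\epsilon_c$ onto a ball, $y$ is Lipschitz with constant $\Lambda\kappa_c/\epsilon_c$.

A regularization method would minimize $\phi$ plus a proximal term centred at a point $z$. We sample instead, from the probability density

$$Q_z(x)\ \propto\ \exp\Big(-\frac{\phi(x)}{\tau}-\frac{\|x-z\|^2}{2s^2}\Big). \tag{2.4}$$

For small $s$ this can be done accurately with a constant expected number of evaluations. Below, $[W]=\max\{-1,\min\{1,W\}\}$, and each occurrence of $\xi$ is a new standard Gaussian vector in $\mathbb R^n$.

**Algorithm 1** (A derivative-free sampling algorithm for (1.1)).

*Input:* $x_0$; $\delta,\epsilon_c,\Lambda>0$; $0<\epsilon\le M$.

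1. Set $\displaystyle\Theta=\frac{4n}{\delta}+\frac{16\,m\Lambda\kappa_c^2}{\epsilon\,\epsilon_c}$.
2. Run Algorithm 2 on the function (2.2) from $x_0$, with $\tau=\epsilon/(4\Theta)$ and tolerance $\epsilon/2$. Let $X$ be its output.

*Output:* $X$ and $Y=y(X)$.

**Algorithm 2** (Proximal sampling).

*Input:* an $M$-Lipschitz function $\phi\ge0$; $x_0$; $\tau>0$; a tolerance $0<\epsilon\le M$.

1. Let $T$ be the least positive integer such that
$$T\ge\frac{128\,\ell M^2}{\epsilon^2}\Big(\frac{\phi(x_0)}{\tau}+n\log 7T\Big),\qquad\text{where }\ \ell=\log\frac{60MT}{\epsilon}. \tag{2.5}$$
Set $s=\tau/(2M\sqrt\ell)$ and $x_1=x_0+s\xi$.
2. For $k=1,\dots,T$:
   - Set $z_k=x_k+s\xi$ and evaluate $a_k=\phi(z_k+s\xi)$.
   - Draw $x=z_k+s\xi$, set $W=(a_k-\phi(x))/\tau$, and accept $x$ with probability $e^{[W]-1}$.
   - Repeat the previous step until a point is accepted, and call that point $x_{k+1}$.

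*Output:* a point $X$ chosen uniformly from $x_2,\dots,x_{T+1}$.

## 3. Global convergence and complexity of the algorithm

We first study Algorithm 2 for an arbitrary $M$-Lipschitz function $\phi\ge0$. Let $\gamma$ be the density of $\mathcal N(0,s^2I)$. We write $\bar P$ for the mean of a distribution $P$, and $\mathrm{KL}$ for relative entropy. We use the Gaussian concentration inequality: a $b$-Lipschitz function $W$ of a standard Gaussian vector satisfies $\mathbb E e^{t(W-\mathbb EW)}\le e^{t^2b^2/2}$.

**Lemma 3.1.** *For every $z$ the following hold.*

*(i) Given $z_k=z$, the law of $x_{k+1}$ is within total variation distance $15e^{-\ell}$ of $Q_z$.*

*(ii) $\int\|x-z\|^2Q_z(x)\,dx\le4ns^2$, and every distribution $P$ with a finite mean satisfies*
$$\|\bar P-\bar Q_z\|^2\le8s^2\,\mathrm{KL}(P\,\|\,Q_z).$$

*Proof.* (i) Given $a_k$, the accepted point has density proportional to $\gamma(x-z)e^{[W]}$, while $Q_z$ is proportional to $\gamma(x-z)e^{W}$. Their total variation distance is at most

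$$\frac{\mathbb E_x|e^W-e^{[W]}|}{\mathbb E_xe^{[W]}}\le e\,\mathbb E_x|e^W-e^{[W]}|,$$

where $x\sim\mathcal N(z,s^2I)$. As a function of the two Gaussian vectors that define $a_k$ and $x$, the variable $W$ has mean zero and Lipschitz constant $\sqrt2\,sM/\tau=(2\ell)^{-1/2}$. Hence $\mathbb Ee^{\pm2\ell W}\le e^{\ell}$. Moreover,

$$|e^W-e^{[W]}|\le e^{|W|}\mathbf 1_{\{|W|>1\}}\le e^{2\ell|W|-2\ell+1}.$$

Averaging over $a_k$ bounds the distance by $2e^{2-\ell}\le15e^{-\ell}$.

(ii) Under $Q_z$, the vector $\zeta=(x-z)/s$ has density proportional to $\exp(-\|\zeta\|^2/2-h(\zeta))$, where $h$ is $\frac12$-Lipschitz. For a unit vector $\theta$, completing the square gives

$$\mathbb Ee^{\theta^T\zeta}=e^{1/2}\,\frac{\mathbb Ee^{-h(\xi+\theta)}}{\mathbb Ee^{-h(\xi)}}\le e.$$

Since $\cosh t\ge1+t^2/2$, we get $\mathbb E(\theta^T\zeta)^2\le2(e-1)<4$. This proves the first bound.

Tilting the law of $\zeta$ by $e^{t\theta^T\zeta}$ gives a translate of a law of the same form. The variance of $\theta^T\zeta$ is therefore at most 4 under every such tilt, and so $\log\mathbb Ee^{t\theta^T(\zeta-\mathbb E\zeta)}\le2t^2$. The variational inequality for relative entropy now yields

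$$t\,\theta^T(\bar P-\bar Q_z)/s\le\mathrm{KL}(P\,\|\,Q_z)+2t^2.$$

Optimizing over $t$ and $\theta$ proves the second bound. ∎

Call the iteration *exact* if $x_{k+1}$ is drawn from $Q_{z_k}$. For the exact iteration, let $p_k$ be the density of $x_k$, and set

$$G=e^{-\phi/\tau},\qquad \mathcal E_k=\int p_k\log\frac{p_k}{G}.$$

The function $G$ need not be integrable.

**Lemma 3.2.** *For the exact iteration, $\mathcal E_{k+1}\le\mathcal E_k$ and*

$$\int\|p_{k+1}\nabla\phi+\tau\nabla p_{k+1}\|\le2M\sqrt{8\ell(\mathcal E_k-\mathcal E_{k+1})}. \tag{3.1}$$

*Furthermore,*

$$\mathcal E_1-\mathcal E_{T+1}\le\phi(x_0)/\tau+n\log7T. \tag{3.2}$$

*Proof.* Let $q_k=p_k*\gamma$ be the density of $z_k$. Put $G_s=G*\gamma$ and $u=q_k/G_s$.

Since $\phi$ is Lipschitz, $Q_z(x)$ lies between two Gaussian functions of $x-z$, uniformly in $z$. Hence $p_k$ and $q_k$ lie between two Gaussian functions. Also, $\log G$ and $\log G_s$ are Lipschitz. It follows that $u$ and $\nabla u$ have Gaussian decay, and all integrals below converge absolutely.

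We have $Q_z(x)=G(x)\gamma(z-x)/G_s(z)$, and therefore

$$p_{k+1}=G\cdot(u*\gamma). \tag{3.3}$$

By the convexity of $t\log t$,

$$\mathcal E_{k+1}\le\int G\cdot\big((u\log u)*\gamma\big)=\int q_k\log u.$$

Let $P_z(x)=p_k(x)\gamma(z-x)/q_k(z)$ be the density of $x_k$ given $z_k=z$. Then $P_z(x)/Q_z(x)=p_k(x)/(G(x)u(z))$, so

$$\int q_k(z)\,\mathrm{KL}(P_z\,\|\,Q_z)\,dz=\mathcal E_k-\int q_k\log u\le\mathcal E_k-\mathcal E_{k+1}. \tag{3.4}$$

Differentiating the convolutions $q_k$ and $G_s$ gives $\nabla\log u(z)=(\bar P_z-\bar Q_z)/s^2$. By (3.3),

$$p_{k+1}\nabla\phi+\tau\nabla p_{k+1}=\tau G\cdot(\nabla u*\gamma).$$

The left side of (3.1) is thus at most

$$\tau\int G_s\|\nabla u\|=\tau\int q_k\|\nabla\log u\|\le\frac\tau s\int q_k(z)\sqrt{8\,\mathrm{KL}(P_z\,\|\,Q_z)}\,dz,$$

where we used Lemma 3.1(ii). Jensen's inequality, (3.4) and $\tau/s=2M\sqrt\ell$ give (3.1).

For (3.2), write $\mathcal E_k=\mathbb E\phi(x_k)/\tau-H_k$, where $H_k$ is the differential entropy of $x_k$. We have

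$$\mathbb E\phi(x_1)/\tau\le\phi(x_0)/\tau+\sqrt n/2,\qquad \mathbb E\phi(x_{T+1})\ge0.$$

By Lemma 3.1(ii), each increment $x_{k+1}-x_k$ has $L^2$ norm at most $3s\sqrt n$. Hence $\mathbb E\|x_{T+1}-x_0\|^2\le16T^2s^2n$. The isotropic Gaussian maximizes entropy for a given second moment, so $H_{T+1}-H_1\le n\log4T$. Adding these bounds and using $4e^{1/2}<7$ proves (3.2). ∎

For a bounded measurable field $v$, the inequality $\operatorname{div}v\le\Theta$ is meant in the sense of distributions:

$$-\int v^T\nabla\psi\le\Theta\int\psi\qquad\text{for all }0\le\psi\in C_c^\infty(\mathbb R^n).$$

By approximation, it then holds for all nonnegative $\psi\in W^{1,1}(\mathbb R^n)$.

**Theorem 3.3.** *Algorithm 2 uses an expected number*

$$\tilde O\Big(\frac{M^2}{\epsilon^2}\Big(\frac{\phi(x_0)}{\tau}+n\Big)\Big)$$

*of evaluations. Its output $X$ has a density. For every Borel field $v:\mathbb R^n\to\mathbb R^n$ with $\|v\|\le1$ and $\operatorname{div}v\le\Theta$,*

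$$\mathbb E\,\nabla\phi(X)^Tv(X)\le\epsilon+\tau\Theta. \tag{3.5}$$

*Proof.* Each trial point is accepted with probability at least $e^{-2}$, so the expected number of evaluations is at most $10T$. The stated bound follows from (2.5). Every accepted point has a density.

For the exact iteration, $p_{k+1}\in W^{1,1}$ by (3.3). Hence

$$\int p_{k+1}\nabla\phi^Tv\le\int(p_{k+1}\nabla\phi+\tau\nabla p_{k+1})^Tv+\tau\Theta.$$

Average over $k=1,\dots,T$ and apply (3.1), the Cauchy–Schwarz inequality, (3.2) and (2.5). For the exact iteration, the left side of (3.5) is then at most

$$\tau\Theta+\sqrt{32\,\ell M^2(\mathcal E_1-\mathcal E_{T+1})/T}\le\tau\Theta+\epsilon/2.$$

By Lemma 3.1(i), the actual and exact iterations can be coupled so that they agree with probability at least $1-15Te^{-\ell}$. Since $|\nabla\phi^Tv|\le M$, the two expectations differ by at most $30MTe^{-\ell}=\epsilon/2$. ∎

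We now construct the field for (1.1). Let $\mathbb B^j$ be the unit ball of $\mathbb R^j$. For a smooth function $h$ on $\mathbb R^j$, the spherical smoothing identity [13] reads

$$\nabla\,\mathbb E_{u\sim U(\mathbb B^j)}h(x+tu)=\frac jt\,\mathbb E_{u\sim U(\partial\mathbb B^j)}[h(x+tu)\,u]. \tag{3.6}$$

In [5] it serves to approximate Jacobians. Here it bounds a divergence. Smoothing in the multiplier space costs a factor $m$ rather than $n$, which is why the fast variation of $y(x)$ is affordable.

**Lemma 3.4.** *Let Assumption 2.1 hold, let $y:\mathbb R^n\to\mathbb R^m$ be $L_y$-Lipschitz, and let $\delta,\rho>0$. Then there is a Lipschitz field $v$ with $\|v\|\le1$ such that*

$$\big(\nabla f(x)-J(x)^Ty(x)\big)^Tv(x)\ge\chi_\delta(x,y(x))-2\kappa_c\rho\qquad(x\in\mathcal D), \tag{3.7}$$

$$\operatorname{div}v\le\frac{4n}{\delta}+\frac{2mL_y}{\rho}. \tag{3.8}$$

*Proof.* For a pair $(x',y')$, take the element of least norm in the compact convex set

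$$\{g-A^Ty':\ (g,A)\in\mathcal J_{\delta/2}(x')\}.$$

Let $d(x',y')$ be this element normalized to unit length, or zero if it vanishes. The balls defining $\mathcal J_{\delta/2}$ are open, so the set depends inner semicontinuously on $(x',y')$. Thus $d$ is Borel measurable, and so is $\chi_\delta$.

Let $x\in\mathcal D$, $\|x'-x\|<\delta/2$ and $\|y'-y\|\le\rho$. Then

$$(\nabla f(x),J(x))\in\mathcal J_{\delta/2}(x')\subset\mathcal J_\delta(x).$$

The optimality condition for the least-norm element and the bound $\|A\|\le\kappa_c$ give

$$\big(\nabla f(x)-J(x)^Ty\big)^Td(x',y')\ge\chi_{\delta/2}(x',y')-\kappa_c\rho\ge\chi_\delta(x,y)-2\kappa_c\rho. \tag{3.9}$$

Let $\tilde d$ be the convolution of $d$ with a smooth probability kernel supported in $\{\|x\|<\delta/4\}\times\{\|y\|<\rho/2\}$. Define

$$V(x,y)=\mathbb E\,\tilde d\big(x+\tfrac\delta4u,\ y+\tfrac\rho2u'\big),\qquad v(x)=V(x,y(x)),$$

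where $u\sim U(\mathbb B^n)$ and $u'\sim U(\mathbb B^m)$ are independent. Then $V$ is smooth with bounded derivatives, so $v$ is Lipschitz. Also, $V(x,y)$ is an average of vectors $d(x',y')$ to which (3.9) applies. This proves $\|v\|\le1$ and (3.7).

Applying (3.6) in each group of variables gives

$$D_xV=\frac{4n}{\delta}\,\mathbb E[\tilde d\,u^T],\qquad D_yV=\frac{2m}{\rho}\,\mathbb E[\tilde d\,u'^T],$$

where $u$ in the first formula and $u'$ in the second are now uniform on the unit sphere. Hence, almost everywhere,

$$\operatorname{div}v=\frac{4n}{\delta}\,\mathbb E[u^T\tilde d]+\frac{2m}{\rho}\,\mathbb E[u'^TDy(x)\,\tilde d]\le\frac{4n}{\delta}+\frac{2mL_y}{\rho}.$$

For a Lipschitz field, this is also the distributional divergence. ∎

**Theorem 3.5.** *Let Assumption 2.1 hold. Algorithm 1 uses an expected number*

$$\tilde O\left(\frac{M^2}{\epsilon^2}\Big[n+\frac{\phi(x_0)}{\epsilon}\Big(\frac n\delta+\frac{m\Lambda\kappa_c^2}{\epsilon\,\epsilon_c}\Big)\Big]\right) \tag{3.10}$$

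*of evaluations, where $\phi(x_0)\le f(x_0)+\Lambda\|c(x_0)\|$. Its output satisfies $\|Y\|\le\Lambda$ and*

$$\mathbb E\,\chi_\delta(X,Y)\le\epsilon. \tag{3.11}$$

*Consequently, for any $0<\alpha<1$, with probability at least $1-\alpha$ either*

*(i) $\|c(X)\|\le\epsilon_c$ and $\chi_\delta(X,Y)\le\epsilon/\alpha$; or*

*(ii) $\|c(X)\|>\epsilon_c$ and $\omega_\delta(X)\le(\kappa_f+\epsilon/\alpha)/\Lambda$.*

*Proof.* Apply Lemma 3.4 to the function $y$ in (2.3), with $L_y=\Lambda\kappa_c/\epsilon_c$ and $\rho=\epsilon/(8\kappa_c)$. The right side of (3.8) is then the number $\Theta$ in Algorithm 1. By (2.3), (3.7) and Theorem 3.3,

$$\mathbb E\,\chi_\delta(X,Y)\le\frac\epsilon4+\mathbb E\,\nabla\phi(X)^Tv(X)\le\frac\epsilon4+\frac\epsilon2+\tau\Theta=\epsilon.$$

Theorem 3.3 also gives (3.10).

By Markov's inequality, $\chi_\delta(X,Y)\le\epsilon/\alpha$ with probability at least $1-\alpha$. If $\|c(X)\|>\epsilon_c$, then $Y=-\Lambda c(X)/\|c(X)\|$. In that case $\Lambda\,\omega_\delta(X)\le\kappa_f+\chi_\delta(X,Y)$, which gives (ii). ∎

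Take $\epsilon_c=\delta\le1$ and $\epsilon\le1$, and fix $\kappa_f$, $\kappa_c$, $\Lambda$, $f(x_0)$ and $\|c(x_0)\|$. Then (3.10) becomes

$$\tilde O\big((n+m/\epsilon)\,\delta^{-1}\epsilon^{-3}\big).$$

If $\omega_\delta\ge\mu>0$ at all infeasible points, any $\Lambda>(\kappa_f+\epsilon/\alpha)/\mu$ excludes case (ii). Letting the tolerances tend to zero gives an almost sure form of the alternative.

**Corollary 3.6.** *Let Assumption 2.1 hold. Let $(X_k,Y_k)$ be the output of Algorithm 1 with $\delta=\epsilon_c=1/k$, $\Lambda=k$ and $\epsilon=\kappa_c/k^2$. Almost surely, every accumulation point $x^*$ of $\{X_k\}$ has the following properties.*

*(i) If $c(x^*)\ne0$, then $\omega_0(x^*)=0$.*

*(ii) If $c(x^*)=0$ and the maximal rank condition holds at $x^*$, then $\chi_0(x^*,y)=0$ for some $y$.*

*Proof.* By (3.11), the residuals $\chi_{1/k}(X_k,Y_k)$ have summable expectations, so they tend to zero almost surely. Let $(g_k,A_k)$ attain them in (2.1). Pass to a subsequence with $X_k\to x^*$ and $(g_k,A_k)\to(g,A)$. Then $(g,A)\in\mathcal J_0(x^*)$ and $g_k-A_k^TY_k\to0$.

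In case (i), $Y_k/k\to-c(x^*)/\|c(x^*)\|$, and hence $A^Tc(x^*)=0$. In case (ii), $A$ has full row rank, so the $Y_k$ are bounded. Any of their accumulation points $y$ satisfies $g=A^Ty$. ∎

## 4. Solving the constraints

In this section $f=0$, and the goal is a point with $\|c(x)\|\le\epsilon_*$, where $0<\epsilon_*<\|c(x_0)\|$. Given a known regularity constant $\mu$, we write

$$\kappa=\kappa_c/\mu,\qquad h=\big\lceil\log_2(\|c(x_0)\|/\epsilon_*)\big\rceil.$$

### 4.1. Upper bounds

Both methods work in stages. A stage starts from a point with violation $R$. It repeats a randomized procedure from that point until the output has violation at most $R/2$. If each run succeeds with probability at least $1/2$, the expected cost of a stage is at most twice that of one run. At most $h$ stages are needed.

**Theorem 4.1.** *Let $c$ be $\kappa_c$-Lipschitz, and suppose that $\omega_\delta(x)\ge\mu>0$ at every infeasible point, for some known $\delta>0$. Then a point with $\|c(x)\|\le\epsilon_*$ is found with an expected number*

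$$\tilde O\Big(\frac{n\kappa^2\|c(x_0)\|}{\mu\delta}+(n\kappa^2+m\kappa^4)\,h\Big)$$

*of evaluations.*

*Proof.* In each stage, run Algorithm 1 with $\Lambda=1$, $\epsilon_c=R/2$ and $\epsilon=\mu/2$. If $\|c(X)\|>R/2$, then $\chi_\delta(X,Y)=\omega_\delta(X)\ge\mu$. By (3.11), this has probability at most $1/2$. By (3.10), one run costs $\tilde O(\kappa^2(n+nR/(\mu\delta)+m\kappa^2))$. The values of $R$ sum to at most $2\|c(x_0)\|$. ∎

If every matrix $A$ in the convex hull of all the Jacobians satisfies $\|A^Tw\|\ge\mu\|w\|$ for all $w$, then $\delta$ is arbitrary and the first term can be dropped.

The next theorem makes no assumption on convex combinations of Jacobians.

**Theorem 4.2.** *Let $c$ be $\kappa_c$-Lipschitz. Suppose that there are a constant $n\times m$ matrix $B$ with orthonormal columns and numbers $d_0,\mu>0$ and $\Gamma\ge1$ such that $K(x)=J(x)B$ satisfies*

$$\|K(x)^{-1}\|\le1/\mu,\qquad d_0\le\det K(x)\le\Gamma d_0\qquad\text{almost everywhere}. \tag{4.1}$$

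*Then a point with $\|c(x)\|\le\epsilon_*$ is found with an expected number*

$$\tilde O\big(\kappa^2\Gamma^2(n+\Gamma m)\,h\big)$$

*of evaluations. The method uses $\kappa_c$, $\mu$ and $\Gamma$, but neither $B$ nor $d_0$.*

*Proof.* In each stage, run Algorithm 2 on $\phi=\|c\|$ with $\tau=R/(12\Gamma m)$ and tolerance $\epsilon=\mu/(6\Gamma)$. By Theorem 3.3, one run costs $\tilde O(\kappa^2\Gamma^2(n+\Gamma m))$.

For the analysis, define

$$w(y)=\frac{y}{\sqrt{R^2/4+\|y\|^2}},\qquad v(x)=\frac{\mu}{\Gamma d_0}\,B\operatorname{adj}K(x)\,w(c(x)),$$

with $v=0$ on the null set where (4.1) fails. Since $\operatorname{adj}K=(\det K)K^{-1}$, we have $\|v\|\le1$.

For smooth $c$, Piola's identity [10, §8.1.4] states that each column of $\operatorname{adj}K$ is divergence free in the coordinates along the columns of $B$. Together with $K\operatorname{adj}K=(\det K)I$, it gives

$$\operatorname{div}\big(B\operatorname{adj}K\;w(c)\big)=\det K\cdot(\operatorname{div}w)(c). \tag{4.2}$$

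For Lipschitz $c$, apply (4.2) to mollifications of $c$. These converge uniformly, and their Jacobians converge boundedly almost everywhere. Hence (4.2) holds for $c$ in the sense of distributions. Since $0\le\operatorname{div}w\le2m/R$, we obtain $\operatorname{div}v\le2\mu m/R$.

At almost every point with $c(x)\ne0$,

$$\nabla\phi^Tv=\frac{c^TJv}{\|c\|}=\frac{\mu\det K}{\Gamma d_0}\,\|w(c)\|\ge\frac\mu\Gamma\,\|w(c)\|.$$

Where $c(x)=0$, we have $v(x)=0$. Thus $\nabla\phi^Tv$ is nonnegative almost everywhere, and it is at least $\mu/(\sqrt2\,\Gamma)$ where $\|c\|>R/2$. By (3.5), its expectation is at most $\mu/(3\Gamma)$. Therefore $\mathbb P(\|c(X)\|>R/2)\le\sqrt2/3<1/2$. ∎

For square systems with constant determinant, such as compositions of Lipschitz shears, the bound is $\tilde O(n\kappa^2h)$. For smooth members of this class it does not depend on the Lipschitz constant of the Jacobian.

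**Example.** Let $\operatorname{Rot}(t)$ be the rotation of the plane through the angle $t$, and let $b\ne0$. Define

$$c(x)=\operatorname{Rot}(\log\|x\|)\,x-b,\qquad c(0)=-b.$$

For $x\neq0$, the Jacobian is the product of a rotation and a unit shear. Hence $\det J=1$ and $\|J\|,\|J^{-1}\|\le2$, and Theorem 4.2 applies. On the other hand, $J(e^{-\pi}x)=-J(x)$, so $\omega_\delta(0)=0$ for every $\delta\ge0$. The origin is an infeasible stationary point in the senses of both Clarke and Goldstein. Thus (3.5) excludes points that Goldstein stationarity accepts.

### 4.2. A lower bound

We show that the term $n\kappa^2$ in Theorem 4.1 is necessary up to logarithms. The hard function is a convex maximum of Nemirovski's type. Kerger [17] proved a lower bound for deterministic convex minimization from exact values, and the bound below may also follow from later work on randomized convex minimization. We give a direct proof. The letter $C$ denotes absolute constants.

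Call a random vector $g$ a *restricted Gaussian* if its law is the standard Gaussian conditioned on an affine subspace and restricted to a convex set with nonempty interior in that subspace. Such laws are strongly log-concave, and they satisfy

$$\mathbb Ee^{\theta^T(g-\mathbb Eg)}\le e^{\|\theta\|^2/2}\qquad\text{for all }\theta; \tag{4.3}$$

see [23]. In particular, unit linear functionals of $g$ have variance at most 1, and conditioning on an event of probability $\beta$ moves the mean of $g$ by at most $\sqrt{2\log(1/\beta)}$.

**Lemma 4.3.** *Let $g$ be a restricted Gaussian, and suppose that $a=x^Tg$ is not constant. Let $q$ be the density of $a$, and let $q^*=\max q$. Then, for $t$ in the interior of the support of $q$,*

$$\big\|\mathbb E[g\mid a=t]-\mathbb Eg\big\|^2\le C\Big(1+\log\frac{q^*}{q(t)}\Big).$$

*Moreover, $\mathbb E\sqrt{q^*/q(a)}\le2$.*

*Proof.* Fix $t$ and a unit vector $\theta$. Put $b=\theta^T(g-\mathbb Eg)$ and $\beta=\mathbb E[b\mid a=t]$. By Prékopa's theorem, the function

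$$\psi(t',u)=q(t')\,\mathbb P(b\ge u\mid a=t')$$

is log-concave in $(t',u)$. Chebyshev's inequality, applied with and without the conditioning, gives

$$\psi(t,\beta-2)\ge\tfrac34q(t),\qquad\int\psi(t',-2)\,dt'\ge\tfrac34.$$

Since $\psi\le q^*$, it follows that

$$\mathbb P\Big(b\ge\frac\beta2-2\Big)=\frac12\int\psi\Big(\frac{t+t'}2,\frac\beta2-2\Big)dt'\ge\frac12\sqrt{\psi(t,\beta-2)}\int\sqrt{\psi(t',-2)}\,dt'\ge\frac14\sqrt{\frac{q(t)}{q^*}}.$$

For $\beta>4$, the left side is at most $e^{-(\beta/2-2)^2/2}$ by (4.3). Taking $\theta$ along the change of the mean proves the first claim.

If $q(t^*)=q^*$, log-concavity gives $\int\sqrt{q^*q(t)}\,dt\le\int q((t+t^*)/2)\,dt=2$. This is the second claim. ∎

**Theorem 4.4.** *Let $m=1$, $\mu>0$ and $9\le\kappa\le\sqrt n$. Consider the $\kappa\mu$-Lipschitz functions $c$ with $c(0)=1$ for which every convex combination of gradients has norm at least $\mu$. Suppose that a randomized algorithm makes at most $T$ evaluations and, for each such $c$, returns a point with $|c(x)|\le1/2$ with probability at least $1/2$. Then*

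$$T\ge\frac{n\kappa^2}{C\log\kappa}.$$

*Proof.* Let $k=\lfloor\kappa^2/81\rfloor$. After rescaling $x$, we may assume $\mu=\frac14\sqrt{n/k}$. Take independent standard Gaussian vectors $g_1,\dots,g_k$ and set

$$c(x)=1+\max_ig_i^Tx+\mu\|x\|.$$

The singular values of $[g_1,\dots,g_k]$ lie in $[\sqrt n/2,\,2\sqrt n]$ with probability at least $1-2e^{-n/18}\ge0.97$ [24, Corollary 5.35]. On this event, every convex combination of the $g_i$ has norm at least $2\mu$, and $c$ has Lipschitz constant at most $(8\sqrt k+1)\mu\le\kappa\mu$. So $c$ belongs to the class, and the overall success probability is at least $0.48$. A successful output $x$ is nonzero and satisfies

$$\sum_ig_i^Tx/\|x\|\le-k\mu=-\tfrac14\sqrt{nk}. \tag{4.4}$$

Fix the random choices of the algorithm, and strengthen the oracle as follows. At a query $x$, call an index $i$ *free* if $a_i=g_i^Tx$ is not determined by the history. The oracle reveals the largest free value $t$ and its index $I$, or nothing if no index is free. This determines $c(x)$. The answer conditions $g_I$ on $a_I=t$, and each other free $g_j$ on $a_j<t$. By induction, the $g_i$ are independent restricted Gaussians given the history.

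Let $S_l$ be the sum of their conditional means after $l$ queries. This is a martingale with $S_0=0$. We bound one increment, given the history. Let $\Delta_i$ be the change in the mean of $g_i$.

For the index $I$, Lemma 4.3 and Jensen's inequality give

$$\mathbb E\|\Delta_I\|^2\le C\Big(1+\mathbb E\max_{i\text{ free}}\log\frac{q_i^*}{q_i(a_i)}\Big)\le C\log2k.$$

For free $j$, let $e^{-w_j}$ be the distribution function of $a_j$ evaluated at $t$, and put $\beta_j=1-e^{-w_j}\le w_j$. Suppose $j\ne I$. If $w_j\ge1$, then $\|\Delta_j\|\le\sqrt{2w_j}$. If $w_j<1$, passing to the complementary event gives $\|\Delta_j\|\le e\beta_j\sqrt{2\log(1/\beta_j)}$. Separating the cases $\beta_j\ge(2k)^{-2}$ and $\beta_j<(2k)^{-2}$, we find that in every case

$$\|\Delta_j\|\le C\big(w_j\sqrt{\log2k}+1/k\big).$$

The product $\prod_{j\text{ free}}e^{-w_j}$ is the distribution function of the largest free value, evaluated at that value. It is therefore uniform on $(0,1)$, and $\sum_{j\text{ free}}w_j$ is a standard exponential variable. Hence each increment of $S_l$ has second moment at most $C\log2k$, and

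$$\mathbb E\|S_T\|^2\le CT\log2k.$$

Given the final history, the left side of (4.4) has mean at most $\|S_T\|$ in absolute value and variance at most $k$. Markov's inequality gives

$$0.48\le\frac{16\,(CT\log2k+k)}{nk}.$$

Since $n\ge81$, we have $16/n<0.2$, and so $T\ge nk/(C\log2k)$. ∎

To obtain $m$ equations, use this function in $n-m+1$ variables and append the equations $\mu x_i=0$ in the remaining ones. If $\kappa\ge9$ and $m\kappa^2\le n$, then $n-m+1\ge\max\{\kappa^2,n/2\}$. Truncating a run at twice its expected cost extends the lower bound to expected numbers of evaluations. In this range, under the maximal rank condition on the convex hull of all the Jacobians, the cost of halving the constraint violation is therefore $n\kappa^2$ up to logarithmic factors.
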